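\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}

\title[A short proof of the relaxation of Wasserstein splines]{A short proof of the relaxation theorem for cubic splines on the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Benamou, Gallou\"et and Vialard showed that the Monge and Kantorovich formulations of cubic spline interpolation of compactly supported probability measures have the same value when the first measure is atomless. We give a short, self-contained proof of this theorem and of its multimarginal version for any continuous cost. The usual cell-by-cell construction of transport maps is replaced by a single monotone rearrangement on the real line.
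\end{abstract}

\maketitle

\section{Introduction}

We give a short proof of the relaxation theorem of Benamou, Gallou\"et and Vialard \cite[Theorem 1]{BGV}: under marginal constraints, minimizing the acceleration over time dependent maps or over measures on paths gives the same value. The difficulty is to approximate a transport plan, that is the law of a pair $(x,y)$, by a map with exactly the same marginals. To do so, we write $(x,y)$ as one real number, with $y$ placed in the remote digits. The plan then becomes a small perturbation of its own first marginal, so the monotone rearrangement from the marginal to the plan is close to the identity. Reading $y$ back from the digits gives the map.

For two marginals, the equality of the Monge and Kantorovich values goes back to Gangbo \cite{Gangbo} and Ambrosio \cite{Ambrosio}, and Pratelli \cite{Pratelli} extended it to unbounded continuous costs on Polish spaces. The proof in \cite[Appendix A]{BGV} adapts that of Santambrogio \cite[Theorems 1.32 and 1.33]{Santambrogio} and has two stages. The first shows that an atomless measure can be mapped onto any other measure, by coding points as real numbers and rearranging. The second cuts the space into small cells, applies the first stage to the part of the plan above each cell, glues the maps together, and proves weak convergence by comparing the masses of cells. The most concise version that we know is Lacker's \cite[Proposition 2.7]{Lacker}, where the first stage is quoted from the Borel isomorphism theorem. The proof of Beiglb\"ock, Pammer and Schrott \cite[Theorem 2.6 and Remark 2.7]{BPS} combines disintegration with an isomorphism on each cell. Our observation is that the second stage can be dropped. If the digits are listed in a suitable order, the construction of the first stage, carried out once, already gives an almost optimal map.

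Section \ref{SecModels} recalls the two formulations and states the theorem. Section \ref{SecProof} proves it through a more general multimarginal statement. Apart from elementary measure theory and Hilbert space theory, the only result we quote is the weak compactness of the set of probability measures on a compact metric space. A reader who knows the setting can go straight to Theorem \ref{ThmExact}.

We claim no novelty for the statements, nor for the tools taken one at a time. Interleaving digits goes back to Cantor, and decoding them from a Cantor set is the principle of Lebesgue's space-filling curve, see \cite{Sagan}. Coding followed by rearrangement is the first stage described above \cite[Lemma 1.28 and Corollary 1.29]{Santambrogio}, and sorting along a space-filling curve serves as a numerical substitute for optimal transport in \cite{BJGR}. Shah and Peters \cite[Section 2.1]{SP} hide one random variable in the remote digits of another in their work on conditional independence testing, where the marginals are allowed to move. What we have not found in the literature is the combination of this device with one global rearrangement, which keeps the marginals exact.

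\section{The relaxed models}\label{SecModels}

\subsection{Context}
Let $M=\R^d$, let $0=t_1<\dots<t_n=1$ with $n\geq3$, and let $\rho_1,\dots,\rho_n$ be probability measures on $M$. All maps and measures are Borel, and $T_*\rho$ is the image of the measure $\rho$ under the map $T$. For a path $\gamma$ in $\cH=H^2([0,1],M)$ we write
\[
\cE(\gamma)=\int_0^1|\ddot\gamma(t)|^2\ud t\,,\qquad e(\gamma)=(\gamma(t_1),\dots,\gamma(t_n))\in M^n\,.
\]
We denote by $\Pi$ the set of probability measures on $M^n$ with marginals $\rho_1,\dots,\rho_n$.

\subsection{The Monge formulation}
In the first model, particles are labelled by a reference probability measure $\mu_0$ on $M$, and each label follows one path.

\begin{definition}[Monge formulation]
The value $(MS)$ is the infimum of
\[
\int_M\cE(\varphi(\cdot,x))\ud\mu_0(x)
\]
over the maps $x\mapsto\varphi(\cdot,x)$ from $M$ to $\cH$ such that $\varphi(t_i,\cdot)_*\mu_0=\rho_i$ for all $i$.
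\end{definition}

\subsection{The Kantorovich relaxation}
The second model allows mass to split.

\begin{definition}[Kantorovich relaxation]
The value $(KS)$ is the infimum of $\int_\cH\cE\ud\mu$ over the probability measures $\mu$ on $\cH$ such that $e_*\mu\in\Pi$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{BGV}}]\label{ThmMain}
Assume that $\rho_1,\dots,\rho_n$ have compact support and that $\rho_1$ and $\mu_0$ are atomless. Then $(MS)=(KS)$, and the infimum $(KS)$ is attained. If $\mu_0=\rho_1$, the equality still holds under the additional constraint $\varphi(0,\cdot)=\Id$.
\end{theorem}

The hypothesis on $\mu_0$ is implicit in \cite{BGV}, since no map sends a measure with an atom to $\rho_1$. To pass from paths to points we use the classical description of the cubic interpolant as an orthogonal projection.

\begin{lemma}[Cubic interpolant]\label{LemSpline}
There is a linear map $\sigma:M^n\to\cH$ such that $e\circ\sigma=\Id$ and $\cE(\sigma(e(\gamma)))\leq\cE(\gamma)$ for all $\gamma\in\cH$.
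\end{lemma}

\begin{proof}
A path $\gamma$ is recovered from $\gamma(0)$, $\gamma(1)$ and $\ddot\gamma$ by integrating twice, so $\|\gamma\|^2=|e(\gamma)|^2+\cE(\gamma)$ defines an equivalent Hilbert norm on $\cH$. The map $e$ is continuous, and it is onto by polynomial interpolation. Let $\sigma$ be the inverse of its restriction to $(\ker e)^\perp$. Then $\sigma\circ e$ is an orthogonal projection. It does not increase $\|\gamma\|$ and leaves $e(\gamma)$ unchanged, so it does not increase $\cE(\gamma)$.
\end{proof}

\section{Proof of Theorem \ref{ThmMain}}\label{SecProof}

We prove the general form of the theorem stated in \cite[Appendix A]{BGV}. For a cost $c:M^n\to\R$, set
\[
(M_c)=\inf_T\int_Mc(x,T(x))\ud\rho_1(x)\,,\qquad (K_c)=\inf_{\pi\in\Pi}\int_{M^n}c\ud\pi\,,
\]
where $T=(T_2,\dots,T_n):M\to M^{n-1}$ is subject to $(T_i)_*\rho_1=\rho_i$ for $i=2,\dots,n$.

\begin{theorem}\label{ThmMulti}
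If $c$ is continuous, $\rho_1,\dots,\rho_n$ have compact support and $\rho_1$ is atomless, then $(M_c)=(K_c)$ and the infimum $(K_c)$ is attained.
\end{theorem}

We start from a standard property of the monotone rearrangement on the line.

\begin{lemma}\label{LemLine}
Let $A$ and $B$ be bounded real random variables with $|A-B|\leq\delta$ almost surely, and assume that the law of $A$ is atomless. Then there is a map $f:\R\to\R$ such that $f(A)$ has the law of $B$ and $|f(A)-A|\leq\delta$ almost surely.
\end{lemma}

\begin{proof}
For $Z\in\{A,B\}$ and $0<u<1$, let $F_Z(s)=\mathbb P(Z\leq s)$ and $Q_Z(u)=\min\{s:F_Z(s)\geq u\}$, so that $Q_Z(u)\leq s$ if and only if $u\leq F_Z(s)$. The values $Q_Z(0)$ and $Q_Z(1)$ are arbitrary. Put $U=F_A(A)$. Since $F_A$ is continuous, $\mathbb P(U<u)=\mathbb P(A<Q_A(u))=u$. Thus $U$ is uniform on $(0,1)$ and $Q_Z(U)$ has the law of $Z$. Almost surely $Q_A(U)\leq A$, and equality holds because both sides have the same expectation. Finally, $F_A(s)\leq F_B(s+\delta)$ for all $s$, so $Q_B\leq Q_A+\delta$ on $(0,1)$, and likewise $Q_A\leq Q_B+\delta$. Take $f=Q_B\circ F_A$.
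\end{proof}

The main step is the following: a plan is exactly the image of its first marginal under a map whose first component is almost the identity.

\begin{theorem}\label{ThmExact}
Let $\pi$ be a compactly supported probability measure on $\R^d\times\R^p$ whose first marginal $\rho$ is atomless. For every $\varepsilon>0$ there is a map $(S,T):\R^d\to\R^d\times\R^p$ such that
\[
(S,T)_*\rho=\pi\qquad\text{and}\qquad|S(x)-x|\leq\varepsilon\quad\text{for $\rho$-almost every $x$}\,.
\]
\end{theorem}

\begin{proof}
After a translation and a dilation, $\pi$ is concentrated on $[0,1)^{d+p}$. Choose $k\geq1$ with $\sqrt d\,2^{-k}\leq\varepsilon$ and put $\delta=10^{-kd}/9$. Let $C$ be the compact set of numbers $\sum_{j\geq1}b_j10^{-j}$ with digits $b_j\in\{0,1\}$. If two such numbers first disagree at place $j$, their distance lies between $\frac89\,10^{-j}$ and $\frac{10}9\,10^{-j}$. Hence, for $a,b\in C$,
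\begin{equation}\label{EqGap}
|a-b|\leq\delta\quad\Longleftrightarrow\quad\text{$a$ and $b$ have the same first $kd$ digits.}
\end{equation}

List the binary digits of all the coordinates of $(x,y)\in[0,1)^d\times[0,1)^p$ in one sequence, in a fixed order that \emph{begins with the first $k$ digits of each coordinate of $x$}. (Dyadic rationals are given their terminating expansion.) Reading this sequence as a decimal expansion defines a Borel map $h:[0,1)^{d+p}\to C$. Returning the digits to their coordinates defines a continuous map $g:C\to[0,1]^{d+p}$ with $g\circ h=\Id$. Extend both maps by zero outside these domains.

On the probability space $([0,1)^{d+p},\pi)$, consider
\[
A=h(x,0)\,,\qquad B=h(x,y)\,.
\]
The law of $A$ is atomless because $\rho$ is atomless and $A$ determines $x$, and $|A-B|\leq\delta$ by \eqref{EqGap}. With $f$ given by Lemma \ref{LemLine}, set
\begin{equation}\label{EqMap}
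(S(x),T(x))=g\bigl(f(h(x,0))\bigr)\,.
\end{equation}
Since $f(A)$ has the law of $B$, the pair $(S,T)=g(f(A))$ has the law of $g(B)=(x,y)$, which is $\pi$. For the same reason $f(A)\in C$ almost surely. As $|f(A)-A|\leq\delta$, it follows from \eqref{EqGap} that $f(A)$ and $A$ share their first $kd$ digits. Each coordinate of $S(x)$ is therefore within $2^{-k}$ of the corresponding coordinate of $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMulti}]
Let $\Omega$ be the product of the supports of the $\rho_i$, and let $\omega$ be the modulus of continuity of $c$ on this compact set. The set $\Pi$ is a nonempty, weakly closed set of probability measures on $\Omega$. It is thus weakly compact, and $(K_c)$ is attained at some $\pi$. Each admissible $T$ gives a plan $(\Id,T)_*\rho_1\in\Pi$ with the same cost, so $(K_c)\leq(M_c)$.

Conversely, apply Theorem \ref{ThmExact} to $\pi$, with $p=(n-1)d$. The map $T$ is admissible, and for $\rho_1$-almost every $x$ the points $(x,T(x))$ and $(S(x),T(x))$ lie in $\Omega$ at distance at most $\varepsilon$. Hence
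\[
(M_c)\leq\int_Mc(x,T(x))\ud\rho_1(x)\leq\int_Mc(S(x),T(x))\ud\rho_1(x)+\omega(\varepsilon)=(K_c)+\omega(\varepsilon)\,,
\]
and we let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Apply Theorem \ref{ThmMulti} to the quadratic form $c=\cE\circ\sigma$, and let $\pi$ be optimal. By Lemma \ref{LemSpline}, every $\mu$ admissible for $(KS)$ satisfies
\[
\int_\cH\cE\ud\mu\geq\int_{M^n}c\ud(e_*\mu)\geq(K_c)\,,
\]
with equality for the admissible measure $\mu=\sigma_*\pi$. So $(KS)$ is attained and equals $(K_c)$. Moreover $(KS)\leq(MS)$, because an admissible $\varphi$ sends $\mu_0$ to an admissible $\mu$ with the same cost.

Suppose that $\mu_0=\rho_1$. If $T$ is admissible for $(M_c)$, then $\varphi(\cdot,x)=\sigma(x,T(x))$ is admissible for $(MS)$, has the same cost as $T$, and satisfies $\varphi(0,\cdot)=\Id$. Therefore $(MS)\leq(M_c)=(K_c)=(KS)$, with or without the additional constraint.

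For any other atomless $\mu_0$, it suffices to precompose these $\varphi$ with a map sending $\mu_0$ to $\rho_1$. To obtain one, let $\alpha:M\to M$ apply $\arctan$ to each coordinate. Theorem \ref{ThmExact} applied to $(\alpha_*\mu_0)\otimes\rho_1$ gives a pair $(S',T')$, and $(T'\circ\alpha)_*\mu_0=\rho_1$.
\end{proof}

\begin{remark}
The density of maps among plans, on which the proof in \cite{BGV} rests, also follows from Theorem \ref{ThmExact}. The plan $(\Id,T)_*\rho$ has the same marginals on $\R^d$ and $\R^p$ as $\pi=(S,T)_*\rho$, and the integrals of any $1$-Lipschitz function against these two plans differ by at most $\varepsilon$.
\end{remark}

\section{Perspectives}

Since $(KS)$ is finite, Theorem \ref{ThmMain} implies that $\rho_1$ can be mapped onto every compactly supported probability measure. Any proof must therefore establish or quote this fact. The argument above consists of its usual proof, with one choice (the order of the digits) and one estimate ($|Q_A-Q_B|\leq\delta$) added. The small cells of the earlier proofs survive only as the first $kd$ digits: no measure is restricted to them, no maps are glued, and no criterion for weak convergence is needed.

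We have used the compactness of the supports both in the coding and through the uniform continuity of the cost. Whether a single formula such as \eqref{EqMap} can also give Pratelli's more general theorem \cite{Pratelli}, where the precision required on $x$ depends on $y$, is a question we do not address.

\end{document}
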